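\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf A product-CLT for incompressible random vectors, with a power-law rate in the sub-Gaussian case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan, Popescu and Zhou proved a central limit theorem (product-CLT) for $W=X^TY/\sqrt n$ when $X$ is a martingale difference sequence, and applied it to random projections of vectors with i.i.d.\ entries. We prove a product-CLT in which neither vector has a martingale structure.

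Let $X,Y\in\R^n$ be independent, with $\E|X|^2\le n$ and $\E YY^T\preceq I$. Suppose that two independent copies of $Y$ are nearly orthogonal outside an event of probability $o(1/n)$. Then, whatever the law of $X$, the variable $W$ is asymptotically normal given $Y$ and a suitable weak Gaussian observation of $X$. If weak observations reveal little of $X$, as happens for sub-Gaussian and for isotropic log-concave vectors, then $W$ itself is asymptotically a scale mixture of normal laws. The order $o(1/n)$ is sharp. For independent isotropic $K$-sub-Gaussian vectors, with arbitrary dependence among the entries of each, we obtain
\[
\sup_x|\p(W\le x)-\Phi(x)|\le C_K\left(|\E W^4-3|+n^{-1/21}\right).
\]
For such vectors, projections of growing dimension, with standardized i.i.d.\ entries of bounded sixth moment, asymptotically preserve the law of the normalized inner product whenever $\E W^4\to3$.
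\end{abstract}

{\small\textbf{\textit{Keywords:}} central limit theorem; dependence; inner product; fourth moment theorem; Stein's method; stochastic localization; random projection; rate of convergence}

\section{Introduction}

High dimensional data are often multiplied by a short random matrix before they are analyzed. The usual justification is the following lemma \cite{JL}.

\begin{lemma}[Johnson and Lindenstrauss]
For $0<\epsilon<1$ and any $k\ge2$ points of $\R^n$, some linear map into $\R^m$ with $m=O(\epsilon^{-2}\log k)$ changes every pairwise distance by a factor between $1-\epsilon$ and $1+\epsilon$.
\end{lemma}

When the data are random, one would also like to preserve distributions. Duan, Popescu and Zhou \cite{DPZ} took independent vectors $X,Z\in\R^n$ and an $m\times n$ matrix $S$, all with i.i.d.\ entries. They showed that $X^TS^TSZ$ and $X^TZ$ have nearly the same law after normalization. Their tool is a product-CLT. Under third moment bounds,
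\[
W=\frac1{\sqrt n}\sum_{k=1}^nX_kY_k
\]
is asymptotically normal if $X$ is a martingale difference sequence with unit conditional variances, $Y$ is independent of $X$, and $|Y|^2/n\to1$. They also observed that, for such $X$, the hypothesis on $Y$ is closely tied to the condition $\E W^4\to3$.

The entries of $Y$ may depend on one another in any way, but those of $X$ must form a martingale difference sequence. This is a strong demand on data. It also depends on the choice of coordinates, while $W$ does not. So we ask what makes an inner product Gaussian when the dependence inside \emph{both} vectors is unknown. Our contributions are the following.

\begin{enumerate}
\item We prove a conditional product-CLT that assumes nothing about $X$ beyond $\E|X|^2\le n$. The vector $Y$ needs a bounded second moment matrix and a Lindeberg-type condition. The conditioning is on $Y$ and on a very noisy observation of $X$.

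\item When such an observation reveals little of $X$, we deduce that every limit law of $W$ is a scale mixture of normal laws. Then the second and fourth moments alone can certify a CLT. The Lindeberg-type condition is sharp.

\item For isotropic sub-Gaussian vectors we prove a Berry-Esseen type bound: the distance to the normal law is at most a constant times $|\E W^4-3|$ plus a negative power of $n$. This extends the invariance principle of \cite{DPZ} to such vectors when $\E W^4\to3$. We do not claim that our exponents are optimal.
\end{enumerate}

Section~\ref{sec:main} states the theorems. Sections~\ref{sec:cond} and~\ref{sec:clt} prove the two limit theorems and give examples of vectors to which they apply. Section~\ref{sec:rate} proves the rate and examines the hypotheses. Section~\ref{sec:proj} treats random projections.

\subsection{Brief review of CLT for inner products}

Known results ask one of the two vectors to have a special structure. When $Y$ is Gaussian or uniform on a sphere, the theory goes back to Sudakov \cite{Sud}, Diaconis and Freedman \cite{DF} and von Weizs\"acker \cite{vW}, and scale mixtures already appear there. Bobkov \cite{Bob} treated sums over random subsets, and Reeves \cite{Ree} proved conditional versions for Gaussian projections. Bobkov, Chistyakov and G\"otze \cite{BCG} obtained fast rates under a variance bound for quadratic forms, which we use in Theorem~\ref{thm:clt}(c).

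For martingales there is the theorem of \cite{DPZ}. (For $Y_k\equiv1$, the rate $n^{-1/2}$ stated there for general martingale differences conflicts with Bolthausen's examples \cite{Bol}. Nothing below relies on it.)

For two isotropic log-concave vectors, Jiang, Lee and Vempala \cite{JLV} conjectured a CLT with rate $n^{-1/2}$. Liu \cite{Liu} derived it from recent estimates for log-concave measures, using Stein kernels. Such kernels also exist under a Poincar\'e inequality \cite{CFP}. A general sub-Gaussian vector, however, may be discrete, with no Stein kernel and no useful filtration. We know of no earlier power-law rate in that generality.

Our proof borrows several ideas. Observing a vector in Gaussian noise is Eldan's stochastic localization \cite{El13}. A weak observation is known to control the conditional \emph{covariance} \cite{El20,EM}, and Theorem~\ref{thm:cond} shows that it also makes most conditional \emph{marginals} normal. We use Stein's method \cite{CGS}, unbiased estimation by Hermite polynomials (see \cite{CL}), and the information bound of Russo and Zou \cite{RZ}. Fourth moment criteria are familiar from Wiener chaos \cite{NP}. The new step is Lemma~\ref{lem:key}.

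\section{Main theorems}\label{sec:main}

We write $|x|$ for the Euclidean norm, $\|A\|$ for the Hilbert-Schmidt norm of a matrix or tensor, and $\|\cdot\|_2$ for the $L^2$ norm. The letter $G$ denotes a standard normal variable independent of everything else, and $\Phi$ is its distribution function. The Wasserstein-1 and Kolmogorov distances are $d_W$ and $d_K$. A vector $X$ is \emph{isotropic} if $\E X=0$ and $\E XX^T=I$. It is \emph{$K$-sub-Gaussian} if $\E e^{a^TX}\le e^{K^2|a|^2/2}$ for all $a\in\R^n$. In limit statements all laws may depend on $n$.

Throughout, $X$ and $Y$ are independent random vectors in $\R^n$ with
\begin{equation}\label{eq:standing}
\E|X|^2\le n,\qquad \E YY^T\preceq I .
\end{equation}
Other constants are handled by scaling. With $Y'$ an independent copy of $Y$, put
\[
W=\frac{X^TY}{\sqrt n},\qquad \rho=\frac{Y^TY'}{n}.
\]
Our Lindeberg-type condition is
\begin{equation}\label{eq:L}
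n\,\p(|\rho|>\delta)\to0\qquad\text{for every }\delta>0 .
\end{equation}

Let $B_t$ be a standard Brownian motion in $\R^n$, independent of $(X,Y)$. We observe $\xi_t=tX+B_t$. For small $t$, each coordinate of $\xi_t$ is almost pure noise. Define
\[
\hat X_t=\E[X\mid\xi_t],\qquad \omega(t)=\frac1n\E|\hat X_t|^2\in[0,1].
\]
Thus $\omega(t)$ measures how much of $X$ has been revealed. Let $\mu_t$ and $V_t$ be the conditional mean and variance of $W$ given $(\xi_t,Y)$, and let
\[
\Delta(t)=\E\,d_W\big(\cL(W\mid\xi_t,Y),\ \cN(\mu_t,V_t)\big).
\]

\begin{theorem}[Conditional product-CLT]\label{thm:cond}
Assume \eqref{eq:standing}. For $\tau>0$ and $T\ge2$ put
\[
s=\frac{T^4}{\tau},\qquad \varepsilon=n\,\E\left[|\rho|^3e^{s|\rho|}\mathbf 1_{\{|\rho|\le T^2\}}\right].
\]
Then, with an absolute constant $C$,
\begin{equation}\label{eq:cond}
\frac1\tau\int_0^\tau\Delta(t)\,dt\le\frac CT\left(1+s\sqrt{\omega(2\tau)\,\varepsilon}\right).
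\end{equation}
In particular, under \eqref{eq:L} the left side tends to $0$ for every fixed $\tau>0$, whatever the law of $X$.
\end{theorem}

So the only obstruction to a Gaussian scale mixture is the shift $\mu_t$, which comes from the revealed part of $X$. We call $X$ \emph{incompressible} if
\begin{equation}\label{eq:I}
\lim_{t\to0}\ \limsup_{n\to\infty}\ \omega(t)=0 .
\end{equation}
The name reflects the fact that $\xi_t$ carries at most $tn/2$ nats of information about $X$. The condition does not depend on the choice of orthonormal basis. By Proposition~\ref{prop:examples} it holds for sub-Gaussian vectors, for martingale differences with bounded third moments, for centered vectors with a bounded Poincar\'e constant, and for isotropic log-concave vectors.

\begin{theorem}[Product-CLT]\label{thm:clt}
Assume \eqref{eq:standing}, \eqref{eq:L} and \eqref{eq:I}.
\begin{enumerate}
\item[(a)] There are random variables $U\ge0$ with $\E[U\mid Y]=\E[W^2\mid Y]$ such that
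\[
\E\,d_W\big(\cL(W\mid Y),\ \cL(\sqrt U\,G\mid Y)\big)\to0 .
\]
In particular, every limit law of $W$ is a scale mixture of centered normal laws.
\item[(b)] If $\E W^2\to c$ and $\limsup\E W^4\le3c^2$, then $W\to\cN(0,c)$ in law.
\item[(c)] Suppose that $|X|^2/n\to1$ in probability, that $\E YY^T=I$, and that
\begin{equation}\label{eq:second}
\Var(Y^TAY)\le\Lambda\|A\|^2\quad\text{for all matrices }A,\qquad\text{with }\Lambda=o(n).
\end{equation}
Then $\E\,d_W(\cL(W\mid Y),\cN(0,1))\to0$. In this case \eqref{eq:L} is automatic.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:second} holds with $\Lambda=2$ for four-wise independent fair signs. So for incompressible $X$, Sudakov's theorem needs only four-wise independent weights.

Very few directions suffice in (a). Let $u_1,\dots,u_N$ be a tight frame of unit vectors with $\max_{i\ne j}|u_i^Tu_j|\to0$, and let $Y/\sqrt n$ be uniform on it. Then \eqref{eq:L} holds as soon as $N/n\to\infty$, however slowly. In that case all but $o(N)$ of the marginals $u_i^TX$ are close to Gaussian scale mixtures. For $N=n$ this fails for the discrete cube.

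Theorem~\ref{thm:clt} does not contain the theorem of \cite{DPZ}, which allows weights such as $Y_k\equiv1$. Such weights must be excluded here, because a rotation of the cube can make $W$ a single random sign.
\end{remark}

Quantitative forms of \eqref{eq:L} and \eqref{eq:I} give a power law.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Below, $C$ depends only on $K$.
\begin{enumerate}
\item[(a)] Assume \eqref{eq:standing}, $\omega(t)\le Kt$ for all $t>0$, and $\E\exp(\sqrt n|\rho|/K)\le2$. Then some $U\ge0$ with $\E[U\mid Y]=\E[W^2\mid Y]$ satisfies
\[
\E\,d_W\big(\cL(W\mid Y),\ \cL(\sqrt U\,G\mid Y)\big)\le Cn^{-1/20}.
\]
\item[(b)] Let $X,Y$ be independent, isotropic and $K$-sub-Gaussian. Then the conclusion of (a) holds, and
\[
\sup_x|\p(W\le x)-\Phi(x)|\le C\left(|\E W^4-3|+n^{-1/21}\right).
\]
\end{enumerate}
\end{theorem}

We then return to random projections, now with dependent entries.

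\begin{theorem}[Invariance principle for dependent entries]\label{thm:proj}
Let $X,Z\in\R^n$ be isotropic and $K$-sub-Gaussian. Let $S$ be an $m\times n$ matrix with i.i.d.\ entries of mean $0$, variance $1$ and sixth moment at most $K$. Assume that $X,Z,S$ are independent, and put
\[
W=\frac{X^TZ}{\sqrt n},\qquad W_S=\frac{X^TS^TSZ}{\sqrt{m^2n+mn^2}},\qquad\kappa=\E W^4-3 .
\]
Then, with $C$ depending only on $K$,
\[
d_K(W_S,W)\le C\left(m^{-1/2}+|\kappa|^{1/2}+n^{-1/42}\right).
\]
Suppose moreover that $m\to\infty$, $m=O(n)$, and that $|X|^2/n$ and $|Z|^2/n$ tend to $1$ in probability. Then $d_K(W_S,W)\to0$ if and only if $\kappa\to0$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:cond}}\label{sec:cond}

Stein's method reduces the problem to showing that $\E X^TD$ is small for a certain random vector $D$. We will see that $D$ can be computed almost exactly from two very noisy copies of $X$. Hence $D$ can correlate only with the part of $X$ that these copies reveal. At most times $t$, two further copies reveal very little that is new.

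\subsection{A proof based on noisy copies}

Write $\theta=Y/\sqrt n$, so that $W=\theta^TX$. Let $\E_\theta$ denote integration over $\theta$ alone. Since $\E\theta\theta^T\preceq I/n$, for every $x\in\R^n$ and every real function $q$ we have
\begin{equation}\label{eq:theta}
\E_\theta(\theta^Tx)^2\le\frac{|x|^2}n,\qquad
\big|\E_\theta[q(\theta)\theta]\big|^2\le\frac{\E_\theta q(\theta)^2}n,\qquad
\E|\theta|^2\le1,\qquad \E\rho^2\le\frac1n .
\end{equation}
In particular $\E W^2\le1$. Also $\mu_t=\theta^T\hat X_t$, so $\E\mu_t^2\le\omega(t)$.

Fix $T\ge2$. Given $v\ge0$, call a smooth $f:\R\to\R$ \emph{$v$-admissible} if
\[
\|f^{(k)}\|_\infty\le T^k\quad\text{for all }k\ge0,\qquad\text{and}\qquad\sqrt v\,\|f'\|_\infty\le1 .
\]

\begin{lemma}\label{lem:stein}
Let $v>0$, and let $\psi$ be smooth with bounded derivatives of every positive order. The function
\[
f(w)=\int_0^1\E\,\psi'\big(rw+\sqrt{(1-r^2)v}\,G\big)\,dr
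\]
solves $wf(w)-vf'(w)=\psi(w)-\E\psi(\sqrt v\,G)$. Moreover:
\begin{enumerate}
\item[(a)] If $\|\psi^{(k+1)}\|_\infty\le T^k$ for all $k\ge0$, then $f$ is $v$-admissible.
\item[(b)] If $0\le\psi\le1$, $\|\psi^{(k)}\|_\infty\le T^k$ for all $k$, and $v\ge1/4$, then $f/4$ is $v$-admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
To get the equation, differentiate $\E\psi(rw+\sqrt{(1-r^2)v}\,G)$ in $r$ and integrate by parts in $G$. Clearly $\|f^{(k)}\|_\infty\le\|\psi^{(k+1)}\|_\infty$. Integration by parts also gives
\[
\sqrt v\,\|f^{(k)}\|_\infty\le\|\psi^{(k)}\|_\infty\,\E|G|\int_0^1\frac{r^k\,dr}{\sqrt{1-r^2}} .
\]
The case $k=1$ completes (a). In (b) this bound gives $\|f^{(k)}\|_\infty\le\sqrt{2\pi}\,T^k$. The classical estimate \cite[Lemma 2.4]{CGS}, rescaled, gives $v\|f'\|_\infty\le2$, so $\sqrt v\|f'\|_\infty\le4$.
\end{proof}

The next lemma is the main step. We prove it in Section~\ref{sub:key}.

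\begin{lemma}\label{lem:key}
Let $X$ be any square integrable vector independent of $\theta$, and let $W=\theta^TX$. Let $\sigma>0$ and $s=\sigma^2T^2$, and define $\varepsilon$ as in Theorem~\ref{thm:cond}. Let $\zeta_i=X+\sigma g_i$ for $i=1,2$, where $g_1,g_2$ are standard Gaussian vectors independent of each other and of $(X,\theta)$. Put
\[
v=\E[W^2\mid\theta],\quad v^+=\E[W^2\mid\theta,\zeta_1],\quad
a=\frac1n\E\big|\E[X\mid\zeta_1,\zeta_2]\big|^2,\quad b=\E\sqrt v-\E\sqrt{v^+}.
\]
Then $b\ge0$, and every measurable family of $v(\theta)$-admissible functions $f_\theta$ satisfies
\[
\big|\E[Wf_\theta(W)-vf_\theta'(W)]\big|\le2\sqrt a\,(1+s\sqrt\varepsilon)+6\sqrt{b\,\E\sqrt v}+\frac2T\sqrt{\E v}.
\]
\end{lemma}

We apply it after the observation $\xi_t$ has been made.

\begin{lemma}\label{lem:time}
In the setting of Theorem~\ref{thm:cond} there is a function $\eta$ with
\begin{equation}\label{eq:eta}
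\frac1\tau\int_0^\tau\eta(t)\,dt\le\frac CT\left(1+s\sqrt{\omega(2\tau)\,\varepsilon}\right)
\end{equation}
and the following property. If $f$ depends measurably on $(\xi_t,Y)$ and is $V_t$-admissible, then
\[
\big|\E[(W-\mu_t)f(W-\mu_t)-V_tf'(W-\mu_t)]\big|\le\eta(t).
\]
\end{lemma}

\begin{proof}
Given the whole path $(\xi_r)_{r\le t}$, the law of $X$ is proportional to $e^{\xi_t^Tx-t|x|^2/2}\,\p(X\in dx)$. It depends only on $\xi_t$. Hence $\hat X_t$ is a martingale and $\omega$ is nondecreasing. Let $\gamma(t)=\E\sqrt{V_t}\le1$.

Put $h=\tau/T^2$ and $\sigma^2=1/h$, so that $\sigma^2T^2=s$. Conditionally on $\xi_t$, apply Lemma~\ref{lem:key} to the vector $X-\hat X_t$, with
\[
\zeta_1=\frac{\xi_{t+h}-\xi_t}h-\hat X_t,\qquad\zeta_2=\frac{\xi_{t+2h}-\xi_{t+h}}h-\hat X_t .
\]
Then $v=V_t$ and $v^+\ge V_{t+h}$. The conditional mean that defines $a$ is $\hat X_{t+2h}-\hat X_t$. Averaging over $\xi_t$ gives
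\[
\E a=\omega(t+2h)-\omega(t),\qquad0\le\E b\le\gamma(t)-\gamma(t+h).
\]
By the Cauchy-Schwarz inequality we may take
\[
\eta(t)=2(1+s\sqrt\varepsilon)\sqrt{\omega(t+2h)-\omega(t)}+6\sqrt{\gamma(t)-\gamma(t+h)}+\frac2T .
\]
Both differences telescope. Since $2h\le\tau$,
\[
\frac1\tau\int_0^\tau[\omega(t+2h)-\omega(t)]\,dt\le\frac{2\omega(2\tau)}{T^2},\qquad
\frac1\tau\int_0^\tau[\gamma(t)-\gamma(t+h)]\,dt\le\frac1{T^2}.
\]
Jensen's inequality and $\omega\le1$ now give \eqref{eq:eta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Fix $t$. Let $F$ be the distribution function of $W-\mu_t$ given $(\xi_t,Y)$, and let $F_0$ be that of $\cN(0,V_t)$. They coincide if $V_t=0$. The function $\psi(x)=\int_0^x\operatorname{sign}(F_0-F)$ is 1-Lipschitz and depends measurably on $(\xi_t,Y)$. It satisfies
\[
\int\psi\,d(F-F_0)=\int|F-F_0|=d_W(F,F_0).
\]

Fix a probability density $\chi$ with finite first moment whose Fourier transform is supported in $[-1,1]$, for instance a multiple of $(\sin(x/4)/x)^4$. Let $\psi_T$ be the convolution of $\psi$ with $T\chi(T\,\cdot)$. Then $\|\psi-\psi_T\|_\infty\le C/T$. The derivative $\psi_T'$ is bounded by $1$ and has spectrum in $[-T,T]$. Bernstein's inequality therefore gives $\|\psi_T^{(k+1)}\|_\infty\le T^k$. Lemmas~\ref{lem:stein}(a) and~\ref{lem:time} yield
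\begin{equation}\label{eq:Delta}
\Delta(t)\le\eta(t)+C/T,
\end{equation}
and \eqref{eq:cond} follows.

Now assume \eqref{eq:L} and fix $\tau$ and $T$. By \eqref{eq:theta}, for each $\delta>0$,
\[
\varepsilon\le e^{sT^2}\left(\delta+T^6n\,\p(|\rho|>\delta)\right).
\]
So $\varepsilon\to0$, and the upper limit of the left side of \eqref{eq:cond} is at most $C/T$. Let $T\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sub:key}

We first recall how to estimate a smooth function of $x$ from $x+\sigma g$ without bias.

\begin{lemma}\label{lem:hermite}
Let $F:\R^n\to\R^d$ be smooth, with $\sup_x\|\nabla^kF(x)\|\le M^{k+1}$ for some $M$ and all $k\ge0$. Let $\sigma>0$ and let $g$ be a standard Gaussian vector. There is a function $\widetilde F$ such that, for every $x$,
\[
\widetilde F(x+\sigma g)=F(x)+\sum_{k\ge1}F_k,\qquad F_1=\sigma\nabla F(x)g,
\]
where the $F_k$ are centered and orthogonal in $L^2$, and $\E|F_k|^2=\sigma^{2k}\|\nabla^kF(x)\|^2/k!$.
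\end{lemma}

\begin{proof}
The function $F$ extends to an entire function. Put $\widetilde F(z)=\E F(z+i\sigma g')$, with $g'$ another standard Gaussian vector. The Taylor series of $F(x+\sigma(g+ig'))$ about $x$ is dominated by $Me^{M\sigma(|g|+|g'|)}$. For a multi-index $\alpha$, the average of $(g+ig')^\alpha$ over $g'$ is the Hermite polynomial $\mathrm{He}_\alpha(g)$. Hence
\[
\widetilde F(x+\sigma g)=\sum_{k\ge0}\sigma^k\sum_{|\alpha|=k}\frac{\partial^\alpha F(x)}{\alpha!}\,\mathrm{He}_\alpha(g).
\]
These polynomials are orthogonal and $\E\,\mathrm{He}_\alpha(g)^2=\alpha!$. Finally, $\sum_{|\alpha|=k}|\partial^\alpha F|^2/\alpha!=\|\nabla^kF\|^2/k!$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Since $\E[v^+\mid\theta]=v$, Jensen's inequality gives $b\ge0$. On $\{v=0\}$ we have $W=v^+=0$ almost surely, and we read $0/0$ as $0$.

We have $|Wf_\theta(W)-vf_\theta'(W)|\le|W|+\sqrt v$ and $\p(|\theta|>T)\le T^{-2}$. So the event $\{|\theta|>T\}$ contributes at most $2\sqrt{\E v}/T$. From now on we take $f_\theta=0$ on this event.

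\medskip
\emph{Step 1: the vector $D$.} Define
\[
u(x)=\E_\theta[f_\theta(\theta^Tx)\,\theta],\qquad H(x)=\nabla u(x)=\E_\theta[f_\theta'(\theta^Tx)\,\theta\theta^T].
\]
Let $\bar H=\E[H(X)\mid\zeta_1]$ and $\varphi=\E[f_\theta'(W)\mid\theta,\zeta_1]$. Then $\bar H=\E_\theta[\varphi\,\theta\theta^T]$ and $\sqrt v\,|\varphi|\le1$. Put
\[
D=u(X)-\bar HX=\E_\theta\big[(f_\theta(W)-\varphi W)\,\theta\big].
\]
We have $|f_\theta|\le1$ and $\E\varphi^2W^2\le\E[W^2/v]\le1$. So \eqref{eq:theta} gives
\begin{equation}\label{eq:Dnorm}
\|D\|_2\le2/\sqrt n .
\end{equation}
Next, $\E\varphi W^2=\E\varphi v^+$ and $\E\varphi v=\E[vf_\theta'(W)]$. Therefore
\begin{equation}\label{eq:split}
\E[Wf_\theta(W)-vf_\theta'(W)]=\E X^TD+\E[\varphi\,(v^+-v)].
\end{equation}

\medskip
\emph{Step 2: computing $D$ from the noisy copies.} Let $\theta'$ be an independent copy of $\theta$, let $\rho=\theta^T\theta'$, and put $\bar\rho=|\rho|\mathbf 1_{\{|\rho|\le T^2\}}$. The $k$-th derivative of $u$ is $\E_\theta[f_\theta^{(k)}(\theta^Tx)\,\theta^{\otimes(k+1)}]$. Hence, for every $x$,
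\begin{equation}\label{eq:deriv}
\|\nabla^ku(x)\|^2=\E\big[f_\theta^{(k)}(\theta^Tx)\,f_{\theta'}^{(k)}(\theta'^Tx)\,\rho^{k+1}\big]\le T^{2k}\,\E\bar\rho^{\,k+1}.
\end{equation}
In particular Lemma~\ref{lem:hermite} applies to $u$ and to $H$.

Among functions of $\zeta_1$, the matrix $\bar H$ is the best $L^2$ approximation of $H(X)$. Comparing it with $\widetilde H(\zeta_1)$ and using \eqref{eq:deriv}, we get
\begin{equation}\label{eq:H}
\sigma^2\,\E\|H(X)-\bar H\|^2\le\sum_{k\ge1}\frac{\sigma^{2k+2}}{k!}\,\E\|\nabla^{k+1}u(X)\|^2
\le\sum_{k\ge1}\frac{s^{k+1}}{k!}\,\E\bar\rho^{\,k+2}\le\frac{s^2\varepsilon}n .
\end{equation}
Similarly $\widetilde u(\zeta_2)=u(X)+\sigma H(X)g_2+r$, where $\E[r\mid X,\zeta_1]=0$ and
\begin{equation}\label{eq:r}
\E|r|^2\le\sum_{k\ge2}\frac{s^k}{k!}\,\E\bar\rho^{\,k+1}\le\frac{s^2\varepsilon}n .
\end{equation}
Now set
\[
\hat D=\widetilde u(\zeta_2)-\bar H\zeta_2 ,
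\]
which is a function of $(\zeta_1,\zeta_2)$ only. The terms linear in the noise almost cancel:
\[
\hat D-D=\sigma\,(H(X)-\bar H)\,g_2+r .
\]
Since $g_2$ is independent of $(X,\zeta_1)$, \eqref{eq:H} and \eqref{eq:r} show that
\[
\E[\hat D-D\mid X,\zeta_1]=0,\qquad\|\hat D-D\|_2\le2s\sqrt{\varepsilon/n}.
\]
Together with \eqref{eq:Dnorm}, this gives
\begin{equation}\label{eq:XD}
|\E X^TD|=|\E X^T\hat D|=\Big|\E\big[\E[X\mid\zeta_1,\zeta_2]^T\hat D\big]\Big|
\le\sqrt{na}\,\|\hat D\|_2\le2\sqrt a\,(1+s\sqrt\varepsilon).
\end{equation}

\medskip
\emph{Step 3: the change of variance.} Because $\E[v^+\mid\theta]=v$,
\begin{align*}
\E\big[|v^+-v|\ \big|\ \theta\big]&=2\,\E[(v-v^+)_+\mid\theta]\le4\sqrt v\;\E\big[|\sqrt v-\sqrt{v^+}|\ \big|\ \theta\big],\\
\E\big[(\sqrt v-\sqrt{v^+})^2\ \big|\ \theta\big]&=2\sqrt v\,\big(\sqrt v-\E[\sqrt{v^+}\mid\theta]\big).
\end{align*}
Two applications of the Cauchy-Schwarz inequality give
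\[
|\E[\varphi\,(v^+-v)]|\le\E\frac{|v^+-v|}{\sqrt v}\le4\sqrt{2b\,\E\sqrt v}.
\]
Insert this and \eqref{eq:XD} in \eqref{eq:split}.
\end{proof}

\section{Proof of Theorem~\ref{thm:clt}}\label{sec:clt}

\subsection{Removing the observation}

Let $U_t=\E[W^2\mid\xi_t,Y]=V_t+\mu_t^2$. The laws $\cN(\mu_t,V_t)$ and $\cN(0,U_t)$ are within $2|\mu_t|$ of each other in $d_W$. By convexity of $d_W$,
\begin{equation}\label{eq:mix}
\E\,d_W\big(\cL(W\mid Y),\ \cL(\sqrt{U_t}\,G\mid Y)\big)\le\Delta(t)+2\sqrt{\omega(t)}.
\end{equation}

We also need a standard identity for $\Sigma_t=\operatorname{Cov}(X\mid\xi_t)$; see \cite{El20,EM}. For $t>0$, the martingale $\hat X_t$ is a smooth function of $(t,\xi_t)$ whose Jacobian in $\xi_t$ is $\Sigma_t$. It\^o's formula gives
\begin{equation}\label{eq:ito}
\int_{t_1}^{t_2}\E\|\Sigma_t\|^2\,dt=n\,(\omega(t_2)-\omega(t_1))\le n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
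(a) By Theorem~\ref{thm:cond}, for every $\tau>0$,
\[
\limsup_{n\to\infty}\ \inf_{t\ge0}\big(\Delta(t)+2\sqrt{\omega(t)}\big)\le2\limsup_{n\to\infty}\sqrt{\omega(\tau)} .
\]
By \eqref{eq:I} the left side is $0$. Take $U=U_t$ with $t=t_n$ nearly attaining the infimum, and apply \eqref{eq:mix}. Since $\E U\le1$, the variables $U$ are tight. So every limit law of $W$ is the law of $\sqrt{U_\infty}\,G$ for some $U_\infty\ge0$.

(b) The variables $W^2$ are uniformly integrable, so $\E U_\infty=c$. Fatou's lemma gives $3\E U_\infty^2\le3c^2$. Hence $U_\infty=c$.

(c) We first check \eqref{eq:L}. The covariance operator $\Gamma$ of the random matrix $YY^T$ has operator norm at most $\Lambda$. Its trace is at most $\E|Y|^4\le n^2+\Lambda n$. The second moment operator of $YY^T$ is $\Gamma$ plus a rank one operator of norm $n$, and its squared Hilbert-Schmidt norm equals $\E(Y^TY')^4$. Thus
\[
\E(Y^TY')^4\le2\Lambda(n^2+\Lambda n)+2n^2=o(n^3),
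\]
and Markov's inequality gives \eqref{eq:L}.

Next, $V_t=Y^T\Sigma_tY/n$ and $\operatorname{tr}\Sigma_t=\E[|X|^2\mid\xi_t]-|\hat X_t|^2$. By \eqref{eq:second},
\[
\E|V_t-1|\le\frac{\sqrt\Lambda}n\,\E\|\Sigma_t\|+\E\left|\frac{|X|^2}n-1\right|+\omega(t).
\]
By \eqref{eq:ito}, the average of the first term over $[0,\tau]$ is at most $\sqrt{\Lambda/(n\tau)}\to0$. The second term tends to $0$, because $|X|^2/n$ is nonnegative, tends to $1$ in probability and has mean at most $1$. Finally,
\[
\E\,d_W(\cL(W\mid Y),\cN(0,1))\le\Delta(t)+\sqrt{\omega(t)}+\E|V_t-1| .
\]
Average over $t\in[0,\tau]$, let $n\to\infty$, and then let $\tau\to0$.
\end{proof}

\subsection{Alternative assumptions}

Condition \eqref{eq:I} follows from each of several familiar hypotheses.

\begin{proposition}\label{prop:examples}
Let $\E|X|^2\le n$.
\begin{enumerate}
\item[(a)] If $X$ is $K$-sub-Gaussian, then $\omega(t)\le K^2t$.
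\item[(b)] If $X_1,\dots,X_n$ are martingale differences with $\E|X_k|^3\le K$, then $\omega(t)\le4K^{2/3}t^{1/3}$.
\item[(c)] If $\E X=0$ and $\Var F(X)\le K\,\E|\nabla F(X)|^2$ for all smooth $F$, then $\omega(t)\le Kt$.
\item[(d)] If $X$ is isotropic and log-concave, then $\omega(t)\le Ct$ with an absolute constant $C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\mathrm{KL}$ for relative entropy. Comparing $\cN(tX,tI)$ with $\cN(0,tI)$ shows that the mutual information of $X$ and $\xi_t$ is at most $t\,\E|X|^2/2\le tn/2$.

(a) Let $\nu$ be the law of $X$ given $\xi_t$. By the Donsker-Varadhan inequality,
\[
a^T\hat X_t\le\mathrm{KL}(\nu\,\|\,\cL(X))+K^2|a|^2/2\qquad\text{for every }a\in\R^n.
\]
Take $a=\hat X_t/K^2$ and average. This gives $\E|\hat X_t|^2\le K^2tn$.

(b) Let $d_k$ be the total variation distance between the law of $X_k$ given $(\xi_t,X_{<k})$ and its law given $X_{<k}$. The chain rule for information and Pinsker's inequality give $\sum_k\E d_k^2\le tn/4$. Put
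\[
c_k=\E[X_k\mid\xi_t,X_{<k}]-\E[X_k\mid X_{<k}].
\]
The second term vanishes, so $n\omega(t)\le\sum_k\E c_k^2$ by Jensen's inequality. Splitting $X_k$ according to whether $|X_k|\le M$ gives $\|c_k\|_2\le2M\|d_k\|_2+\sqrt{K/M}$. Thus $\omega(t)\le2M^2t+2K/M$. Take $M=(K/t)^{1/3}$.

(c) Write $\hat X_t=q(\xi_t)$, and let $F(x)=\E q(tx+\sqrt t\,g)$ with $g$ a standard Gaussian vector. Then $\nabla F(x)=\sqrt t\,\E[q(tx+\sqrt t\,g)g^T]$. Bessel's inequality gives $\E\|\nabla F(X)\|^2\le tn\omega(t)$. Therefore
\[
n\omega(t)=\E X^T\big(F(X)-\E F(X)\big)\le\sqrt n\,\sqrt{Ktn\omega(t)}.
\]

(d) Guan \cite{Guan} proved that in this case $\E\|\Sigma_t\|^2\le Cn$ for all $t>0$. Apply \eqref{eq:ito}.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

\subsection{From the mixture to the normal law}

We record a standard tail bound and then choose the parameters in Theorem~\ref{thm:cond}.

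\begin{lemma}\label{lem:tail}
If $X,Y\in\R^n$ are independent and $K$-sub-Gaussian, then $\E\exp(|X^TY|/(C\sqrt n))\le2$ for some $C$ depending only on $K$.
\end{lemma}

\begin{proof}
Let $g$ be an independent standard Gaussian vector. For $K^2|\lambda|<1$,
\[
\E e^{\lambda X^TY}\le\E e^{K^2\lambda^2|Y|^2/2}=\E e^{K\lambda g^TY}\le\E e^{K^4\lambda^2|g|^2/2}=(1-K^4\lambda^2)^{-n/2}.
\]
Take $\lambda=\pm1/(2K^2\sqrt n)$, and use Jensen's inequality to adjust the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We may assume that $n$ is large in terms of $K$.

(a) Take $T=n^{1/20}$ and $\tau=T^{-2}$. Then $s=T^6\le\sqrt n/(2K)$. The exponential moment of $\rho$ therefore gives $\varepsilon\le Cn^{-1/2}$, and
\[
s\sqrt{\omega(2\tau)\,\varepsilon}\le CT^5n^{-1/4}=C .
\]
By \eqref{eq:eta} there is $t\in[0,\tau]$ with
\begin{equation}\label{eq:goodt}
\eta(t)\le C/T,\qquad\E|\mu_t|\le\sqrt{\omega(t)}\le C/T .
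\end{equation}
Put $U=U_t$ and apply \eqref{eq:Delta} and \eqref{eq:mix}.

(b) By Proposition~\ref{prop:examples}(a) and Lemma~\ref{lem:tail}, the hypotheses of (a) hold with a larger $K$. Keep the same $T$, $t$ and $U$. Isotropy gives $\E[U\mid Y]=|Y|^2/n$ and $\E U=1$. Write $\kappa=\E W^4-3$.

\medskip
\emph{Step 1: the variance of $U$.} By Lemma~\ref{lem:tail} and Jensen's inequality, each moment of $\sqrt U\,G$ is bounded in terms of $K$. The function $\min(w^4,M^4)$ is $4M^3$-Lipschitz. So (a) gives, for every fixed $p$,
\[
3\E U^2=\E(\sqrt U\,G)^4\le\E W^4+CM^3n^{-1/20}+C_pM^{-p}.
\]
Choose $M$ with $M^3n^{-1/20}=n^{-1/21}$, and then take $p$ large. We obtain
\begin{equation}\label{eq:varU}
\Var(|Y|^2/n)\le\Var U\le C\left(|\kappa|+n^{-1/21}\right).
\end{equation}

\medskip
\emph{Step 2: the Kolmogorov distance.} Let $\psi$ be the convolution of $\mathbf 1_{(-\infty,x]}$ with the Fej\'er density whose Fourier transform is supported in $[-T,T]$. Esseen's smoothing lemma \cite[XVI.3, Lemma 1]{Fel} states that
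\[
d_K(W,G)\le2\sup_x|\E\psi(W)-\E\psi(G)|+C/T .
\]
We have $0\le\psi\le1$, and $\|\psi^{(k)}\|_\infty\le T^k$ by Bernstein's inequality.

Let $\mathcal E=\{U\ge1/2,\ |\mu_t|\le1/2\}$. Then $\p(\mathcal E^c)\le4\Var U+C/T$, and $V_t\ge1/4$ on $\mathcal E$. On $\mathcal E$ apply Lemma~\ref{lem:stein}(b) to $\psi(\mu_t+\cdot)$, and off $\mathcal E$ take $f=0$. Lemma~\ref{lem:time} and \eqref{eq:goodt} give
\[
\big|\E\big[\big(\psi(W)-\psi(\mu_t+\sqrt{V_t}\,G)\big)\mathbf 1_{\mathcal E}\big]\big|\le4\eta(t)\le C/T .
\]
On $\mathcal E$, the total variation distance between $\cN(\mu_t,V_t)$ and $\cN(0,U)$ is at most $C|\mu_t|$. Hence
\[
|\E\psi(W)-\E\psi(\sqrt U\,G)|\le C\,(T^{-1}+\Var U).
\]
Finally, for all $w\ge0$ and $y\in\R$,
\[
\big|\p(\sqrt w\,G\le y)-\Phi(y)+\tfrac12\,y\,\Phi'(y)(w-1)\big|\le C(w-1)^2 .
\]
This is Taylor's formula when $|w-1|\le1/2$, and it is trivial otherwise. Since $\E U=1$, it gives $d_K(\sqrt U\,G,G)\le C\Var U$. As $\psi$ is an average of indicators of half-lines, the same bound holds for $|\E\psi(\sqrt U\,G)-\E\psi(G)|$. Altogether $d_K(W,G)\le C(T^{-1}+\Var U)$, and \eqref{eq:varU} finishes the proof.
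\end{proof}

\begin{remark}
Here is an example with no independence among the entries. Let $\lambda_1,\dots,\lambda_N$ be distinct elements of a fixed Sidon set of positive integers, in the sense of harmonic analysis, and let $x$ be uniform on $[0,2\pi]$. The vector $\sqrt2(\cos\lambda_kx,\sin\lambda_kx)_{k\le N}$ is isotropic in $\R^{2N}$. By Rudin's inequality \cite{Rud} it is sub-Gaussian, with a constant depending only on the set. For two independent copies, $W$ has the law of $\sqrt{2/N}\sum_k\cos\lambda_kx$. So this sum is within $CN^{-1/20}$ of a Gaussian scale mixture in $d_W$, and it is asymptotically standard normal exactly when its fourth moment tends to $3$. No gap condition is needed.
\end{remark}

\subsection{Discussion on the assumptions}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] For every $c>0$, Theorem~\ref{thm:clt}(a) becomes false if \eqref{eq:L} is weakened to $\limsup n\,\p(|\rho|>\delta)\le c$ for all $\delta>0$.
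\item[(b)] All three parts of Theorem~\ref{thm:clt} become false if \eqref{eq:I} is dropped.
\item[(c)] Proper mixtures occur for isotropic $\sqrt2$-sub-Gaussian vectors with $|X|^2=|Y|^2=n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $X$ have independent fair signs as entries, and fix $0<p<1$ with $p^2\le c$. With probability $p$ let $Y$ be $\sqrt n$ times a uniformly chosen coordinate vector, and otherwise let $Y$ be standard Gaussian. Then $\E YY^T=I$ and $\limsup n\,\p(|\rho|>\delta)\le p^2$. The law of $W$ does not depend on $n$ and has atoms at $\pm1$. So it is not a Gaussian scale mixture.

(b) Let $n=2^d$ with $d\ge3$. Let $X=((-1)^{q(z)})_{z\in\mathbb F_2^d}$, where $q$ is a uniformly random polynomial of degree at most $2$, and let $Y$ be an independent copy. We use two facts about the second order Reed-Muller code \cite[Chapters 13 and 15]{MS}: the entries of $X$ are seven-wise independent fair signs, and $n^{-1}(\sum_z(-1)^{q(z)})^2\in\{0,1,2,4,\dots\}$. By the first fact, \eqref{eq:second} holds with $\Lambda=2$, and $\E W^2=1$, $\E W^4\le3$. By the second, $W$ never lies in $(0,1)$. Every limit law thus has variance $1$ and gives no mass to $(0,1)$. No Gaussian scale mixture has both properties.

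(c) Let $n$ be even, and choose the first or the second half of the coordinates by a fair coin. Let $X$ have independent symmetric entries $\pm\sqrt2$ on that half and zeros on the other. Let $Y$ be an independent copy. Then $W$ tends in law to $\frac12\delta_0+\frac12\cN(0,2)$, and $\E W^4\to6$.
\end{proof}

The term $|\E W^4-3|$ in Theorem~\ref{thm:rate}(b) is needed, up to logarithms. Write $d=d_K(W,G)$. By Lemma~\ref{lem:tail},
\[
|\E W^4-3|\le\int_\R4|x|^3\min(d,Ce^{-|x|/C})\,dx\le Cd\log^4(e/d).
\]

\section{Random projection}\label{sec:proj}

When the entries of $X$ and $Z$ are i.i.d., the original inner product is nearly normal by the classical CLT, and the work in \cite{DPZ} concerns the projected one. With dependent entries the difficulty is reversed. The projection adds Gaussian noise by the classical CLT over the rows of $S$, while the original inner product needs Theorem~\ref{thm:rate}.

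\subsection{Random matrix and dependent entries}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
Let $S_1,\dots,S_m\in\R^n$ be the rows of $S$, and put $Q_l=(S_l^TX)(S_l^TZ)-X^TZ$. Then
\[
W_S=\alpha W+\frac{\beta}{n\sqrt m}\sum_{l=1}^mQ_l,\qquad\alpha=\sqrt{\frac m{m+n}},\quad\beta=\sqrt{\frac n{m+n}} .
\]
Given $(X,Z)$, the $Q_l$ are i.i.d.\ and centered. Their variance is $n^2R$, where
\[
n^2R=|X|^2|Z|^2+(X^TZ)^2+(\E S_{11}^4-3)\sum_kX_k^2Z_k^2 .
\]
Their third absolute moment is at most $C|X|^3|Z|^3$, by the Cauchy-Schwarz and Rosenthal inequalities.

On $\{R\ge1/2\}$ apply the Berry-Esseen theorem. It shows that the conditional law of $(n\sqrt m)^{-1}\sum_lQ_l$ is within
\[
Cm^{-1/2}n^{-3}|X|^3|Z|^3+C|R-1|
\]
of $\cN(0,1)$ in $d_K$. On $\{R<1/2\}$ the same bound is trivial. Sub-Gaussianity gives $\E|X|^3\,\E|Z|^3\le Cn^3$. Isotropy gives $\E(X^TZ)^2=\E\sum_kX_k^2Z_k^2=n$. Taking expectations,
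\begin{equation}\label{eq:noise}
d_K(W_S,\ \alpha W+\beta G)\le C\left(\frac1{\sqrt m}+\frac1n+\E\left|\frac{|X|^2}n-1\right|+\E\left|\frac{|Z|^2}n-1\right|\right).
\end{equation}

Apply \eqref{eq:varU} to the pairs $(X,Z)$ and $(Z,X)$. It bounds the last two terms by $C(|\kappa|^{1/2}+n^{-1/42})$. Also $d_K(\alpha W+\beta G,G)\le d_K(W,G)$, so
\[
d_K(\alpha W+\beta G,\ W)\le2\,d_K(W,G).
\]
Theorem~\ref{thm:rate}(b) and the bound $|\kappa|\le C$ now give the first assertion.

For the second assertion, only the necessity of $\kappa\to0$ remains. Under the extra hypotheses the right side of \eqref{eq:noise} tends to $0$. Suppose that $d_K(W_S,W)\to0$. By Lemma~\ref{lem:tail}, every subsequence has a further subsequence along which $W$ converges, in law and in all moments, to some $W_\infty$. We may also assume $\alpha\to\alpha_\infty<1$. Then $W_\infty$ has the same law as $\alpha_\infty W_\infty+\sqrt{1-\alpha_\infty^2}\,G$. Its fourth cumulant $\kappa_\infty=\lim\kappa$ therefore satisfies $\kappa_\infty=\alpha_\infty^4\kappa_\infty$. So $\kappa_\infty=0$.
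\end{proof}

\subsection{Discussion and open questions}

The invariance principle can fail for dependent entries. The vectors of Proposition~\ref{prop:sharp}(c) are isotropic, sub-Gaussian and of constant length, but $\kappa\to3$. By Theorem~\ref{thm:proj}, a projection with $m\to\infty$ and $m=O(n)$ changes the limit law of their inner product.

The best exponent in Theorem~\ref{thm:rate} remains open. Independent signs show that it cannot exceed $1/2$, and we know of no example that is worse by a power of $n$. Our proof loses powers when it smooths the test function and when it searches for a time $t$ at which the conditional variance is stable. For i.i.d.\ entries, and for log-concave pairs \cite{Liu}, the known rate $n^{-1/2}$ is much better than ours.

Finally, our two vectors are always independent of each other. The case in which they depend on one another, raised at the end of \cite{DPZ}, is not treated here.

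\end{document}
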